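# Theory Revision with Queries: The Revision Complexity of Every Monotone DNF Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many membership and proper equivalence queries are needed to correct a given formula that is at most $e$ edits away from the truth? We study this question for each individual monotone DNF formula, and answer it in terms of a combinatorial parameter, the obstruction number $\kappa$. Ignoring factors polynomial in $e$ and in the logarithm of the input size, the answer is $\kappa+1$ when edits are deletions. It lies between $\kappa+1$ and $(\kappa+1)^2$ when variables may also be added. One deterministic polynomial-time algorithm attains the upper bounds. Hence every family of monotone DNF formulas that can be revised with few queries at all can be revised with few queries in polynomial time. With additions, the exponent 2 relative to the optimal number of queries is the best possible in polynomial time, unless P = NP. With deletions only, a minor-closed family is efficiently revisable exactly when it omits one of the formulas "at least $r-1$ out of $r$."

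**Keywords:** theory revision, query learning, monotone DNF, instance optimality, certificates, forbidden minors

## 1. Introduction

Suppose that a vault has $r$ trustees and is meant to open for any $r-1$ of them. The written policy lists the $r$ admissible coalitions, one per line. You learn that the lock was programmed from a copy in which at most six entries, single names or whole lines, had been struck out. You may try any coalition at the door. You may also guess what was struck out, and be shown a coalition on which your guess is wrong. However cleverly you proceed, you can be forced to ask $r-5$ questions.

At a second vault, each coalition must also bring $r$ clerks of its own. This policy is longer, and its lines overlap just as much. Yet $O(\log^2 r)$ questions suffice to correct it.

Both policies are monotone formulas in disjunctive normal form (DNF), and correcting them is an instance of *theory revision*. This paper determines what separates formulas of the first kind from formulas of the second. It also gives one algorithm that is efficient on all formulas of the second kind.

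### 1.1. Related work

Mooney (1995) proposed measuring a revision task by the syntactic distance between the initial and the correct theory. Goldsmith, Sloan, and Turán (2002) developed this idea for DNF in the query model of Angluin (1988). For $n$ variables and $e$ edits, they obtained the following bounds.

- With deletions only, $O(ke\log n)$ queries suffice for monotone $k$-DNF, and $O(m^2+em)$ for monotone $m$-term DNF.
- With additions as well, $O(m^3e\log n)$ queries suffice for monotone $m$-term DNF. For two-term unate DNF whose literals keep their orientation, $O(e^2\log n)$ suffice.
- One explicit monotone DNF needs linearly many queries after a single deletion.

They observed that each individual formula has a revision complexity of its own. In their Section 6 they asked how this complexity depends on the combinatorics of a monotone DNF. That is the question treated here.

Later work gave algorithms for other syntactic classes. These include restricted Horn formulas, read-once formulas and parities (Goldsmith et al., 2004; Goldsmith & Sloan, 2005), and threshold functions and projective DNF (Sloan, Szörényi, & Turán, 2007, 2008).

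The query complexity of any finite concept class is characterized, up to the logarithm of its cardinality, by the size of *certificates* (Hegedűs, 1995; Hellerstein et al., 1996). For refinements and variants see Balcázar et al. (2002), Chase and Freitag (2020), and Hanneke, Livni, and Moran (2021). Our lower bound uses the adversary of that theory. The theory quantifies over all Boolean functions, however, and does not say which formulas have small certificates. Its algorithms take votes among all possible targets and search for certificates, so they do not give polynomial time. Section 7 shows that this computational difficulty is real even for three edits.

We borrow several other tools:

- intersecting counterexamples with stored examples (Angluin, Frazier, & Pitt, 1992; Goldsmith, Sloan, & Turán, 2002);
- halving with prior weights (Littlestone & Warmuth, 1994);
- weighted binary search (Gilbert & Moore, 1959) and greedy multicovering (Dobson, 1982);
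- restarting when a new relevant variable is found (Blum, Hellerstein, & Littlestone, 1995);
- reducing coloring to proper learning (Pitt & Valiant, 1988), and running a query learner against a function outside its class (Aizenstein et al., 1998).

### 1.2. Overview of this paper

Let $\varphi$ be a monotone DNF with $m$ terms over $n$ variables, and put $N=mn$. Let $Q=Q(\varphi,e)$ be the optimal number of queries for identifying a target within $e$ edits of $\varphi$, when every hypothesis must itself be a revision of $\varphi$. The optimal learner may be tailored to $\varphi$ and $e$ and may use unlimited time.

**Definition.** A revision algorithm is *efficient* on a family of formulas if its number of queries is bounded by a fixed polynomial in $e$ and $\log N$.

Section 2 defines the obstruction number $\kappa=\kappa(\varphi,e)$. Section 3 gives a deterministic polynomial-time algorithm, which is told neither $e$ nor $\kappa$. Section 4 proves the lower bound. The results are:

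| Edits | Lower bound on $Q$ | Queries made by the algorithm |
|---|---|---|
| deletions only | $\kappa-e+1$ | $O(e\kappa\log^2N+e^2\log N)$ |
| deletions and additions | $\kappa-e+1$ | $O(e^5(\kappa+1)^2\log^3N)$ |

Up to factors polynomial in $e$ and $\log N$, the algorithm thus makes $Q$ queries in the first case and at most $Q^2$ in the second, for every monotone DNF. It is efficient on every family on which any algorithm, even a randomized one, is efficient. On the special classes listed above, the earlier algorithms have a better dependence on $e$ and $\log N$.

Section 5 relates $\kappa$ to simpler parameters. For deletions, short terms, few terms and small overlap all help for the same reason: they exclude the first vault policy as a minor. For minor-closed families this is the only obstacle. Section 6 extends the bounds to unate DNF whose literals keep their orientation. Section 7 shows that with additions no polynomial-time algorithm achieves $Q^{2-\varepsilon}$, unless P = NP. Section 8 lists some extensions and open problems.

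## 2. Notation

The universe $V$ has $n\ge2$ variables. Instances and monotone terms are both identified with subsets of $V$, so $x$ satisfies $t$ when $t\subseteq x$. We write $x+v$ for $x\cup\{v\}$ and $x-v$ for $x\setminus\{v\}$. The base of $\log$ is 2, and $L=\lceil\ln N\rceil$.

A *minterm* of a monotone function is a minimal instance that it accepts. Every monotone DNF for the function has all the minterms among its terms.

The initial formula is $\varphi=t_1\vee\dots\vee t_m$. Its terms are nonempty, but they may repeat or contain one another. We call $\varphi$ *irredundant* if $t_i\not\subseteq t_j$ whenever $i\ne j$.

### 2.1. Revision: Slots and costs

We call the indices $1,\dots,m$ *slots*. In the *general model*, writing the term $s$ in slot $i$ costs $d_i(s)=|t_i\triangle s|$. In the *deletions-only model* the cost is the same if $s\subseteq t_i$, and is infinite otherwise. In both models a slot can be emptied at cost 1.

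A *revision* $\psi$ of $\varphi$ assigns a term or nothing to every slot, at finite total cost $\mathrm{cost}(\psi)$. These are the operators of Goldsmith, Sloan, and Turán (2002). In particular, no new slot can be created. A slot is *edited* if its cost is positive.

Let $\mathcal R_e$ be the set of functions computed by revisions of cost at most $e$. A function is *proper* if it is computed by some revision. A monotone function is proper exactly when its minterms can be written in distinct slots at finite cost. Given a monotone DNF, bipartite matching decides this and produces the revision. In the general model the condition is simply that there are at most $m$ minterms.

For $S\subseteq x$, let $d_i(S,x)=\min\{d_i(s):S\subseteq s\subseteq x\}$. The minimum is attained at $s=S\cup(t_i\cap x)$, so

$$d_i(S,x)=|t_i\setminus x|+|S\setminus t_i|,\tag{1}$$

except that it is infinite in the deletions-only model when $S\not\subseteq t_i$. In both models,

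$$x\setminus t_i\subseteq s\subseteq x\quad\text{implies}\quad d_i(x)\le d_i(s).\tag{2}$$

### 2.2. Learning model

An instance is *positive* or *negative* according to its value under the target. A membership query $\mathrm{MQ}(x)$ returns this value. An equivalence query $\mathrm{EQ}(h)$ presents a revision of $\varphi$. It is answered by "Yes" if $h$ is equivalent to the target, and otherwise by a counterexample. A learner finishes when it receives "Yes."

For $e\ge1$, $Q(\varphi,e)$ is the least worst-case number of queries of a deterministic learner over targets in $\mathcal R_e$.

### 2.3. Obstructions

Suppose that $x$ is positive and we wish to know which slot holds a target term inside it. If $x-v$ is negative for all $v\in S$, then that term contains $S$. This may rule out many slots. The next definition charges one unit for each variable tested and one for each slot that survives.

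**Definition.** The *ambiguity* of $x$ at budget $b$ is
$$a_b(x)=\min_{S\subseteq x}\Big(|S|+\big|\{i:d_i(S,x)\le b\}\big|\Big).$$

Ambiguity is harmless as long as $x$ can itself be used as a term of the hypothesis. It matters when there is no room for $x$.

**Definition.** An *$e$-obstruction* consists of a revision $\psi$ and $\ell\ge1$ pairs $(x_1,b_1),\dots,(x_\ell,b_\ell)$, with $x_j\subseteq V$ and integers $b_j\ge1$, such that

- $\mathrm{cost}(\psi)+b_1+\dots+b_\ell\le e$, and
- $\psi\vee x_1\vee\dots\vee x_\ell$ is not proper.

Its *strength* is $\min_j a_{b_j}(x_j)$. The *obstruction number* $\kappa(\varphi,e)$ is the largest strength of an $e$-obstruction, or 0 if there is none.

All these notions depend on the model. Taking $S=\emptyset$ shows that $\kappa\le m$.

For example, the hard formula of Goldsmith, Sloan, and Turán has the terms $(X-v_i)+y_i$ for $1\le i\le r$, where $X=\{v_1,\dots,v_r\}$. The unedited formula and the single pair $(X,1)$ form a 1-obstruction of strength $r$.

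## 3. Revising an arbitrary monotone DNF

### 3.1. Description of algorithm

The algorithm keeps a set $D$ of *dead* slots. The other slots, and their initial terms, are *live*. It also keeps a list of instances $x_1,x_2,\dots$, called *drafts*, each with a subset $S_j\subseteq x_j$. It maintains four invariants.

- **(I1)** $t_i$ is negative for every dead slot $i$.
- **(I2)** Every draft is positive and contains no live term.
- **(I3)** The intersection of any two drafts is negative.
- **(I4)** $x_j-v$ is negative for every $v\in S_j$.

The working hypothesis $h$ is the disjunction of the live terms and the drafts. When $h$ is not proper, the subroutine REFUTE finds a counterexample using membership queries alone. No membership query is repeated, and none is asked whose answer is stated in the invariants.

**Algorithm 1** REVISE($\varphi$)

```
1: D = ∅; the list of drafts is empty
2: loop
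3:    h = disjunction of the live terms and the drafts
4:    if h is proper then y = EQ(h), and stop if the answer is "Yes"
5:    else y = REFUTE(h)
6:    if h(y) = 1 then
7:       add to D every slot i with t_i ⊆ y
8:    else if MQ(x_j ∩ y) = 1 for some j then
9:       for one such j, set x_j = x_j ∩ y and call TIGHTEN(S_j, x_j)
10:   else
11:      create a draft x_j = y with S_j = ∅ and call TIGHTEN(S_j, x_j)
```

*3.1.1. Tightening a draft.* Line 9 might remove only one variable. The subroutine TIGHTEN ensures that even this is substantial progress. Define the *weight*

$$W(S,x)=\sum_{i=1}^m\ \sum_{S\subseteq s\subseteq x}n^{-d_i(s)},$$

where $n^{-\infty}=0$. The inner sum equals $n^{-d_i(S,x)}(1+1/n)^{c}$, where $c=|x\setminus S|$ in the general model and $c=|(x\cap t_i)\setminus S|$ in the deletions-only model. So $W$ can be computed exactly in polynomial time, and $W<3m$.

**Algorithm 2** TIGHTEN($S,x$). Both arguments are modified in place.

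```
1: repeat                                                  {one round}
2:    let v_1, ..., v_r be the v in x \ S with W(S+v, x) ≤ W(S, x)/2
3:    let y_p = x \ {v_1, ..., v_p} for p = 0, ..., r
4:    find the largest p for which y_p is positive
5:    x = y_p; if p < r then S = S + v_{p+1}
6: until p = r
```

Let $w_p$ be the weight after Line 5 if the outcome is $p$. Thus $w_p=W(S+v_{p+1},y_p)$ for $p<r$, and $w_r=W(S,y_r)$. Classifying the sets $s$ by the first of $v_1,\dots,v_r$ that they contain, if any, gives $\sum_pw_p=W(S,x)$.

Gilbert and Moore (1959) construct, for any positive weights $w_p$ with sum $W$, an ordered binary search tree in which leaf $p$ has depth at most $\log(W/w_p)+2$. Their construction takes polynomial time. Line 4 follows this tree for the outcomes of positive weight, and each comparison is one query $\mathrm{MQ}(y_p)$. We will see that the true outcome always has positive weight.

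*3.1.2. Tests.* A set $S\subseteq u$ is a *$b$-test* for $u$ if every slot $i$ with $d_i(S,u)\le b$ has $u\setminus t_i\subseteq S$. A $b$-test is also a $b'$-test for all $b'\le b$.

**Lemma 1.** *A $b$-test $G_b(u)$ for $u$ can be computed in polynomial time, of size at most $L\,a_b(u)$ in the deletions-only model and at most $(b+1)L\,a_b(u)$ in the general model.*

**Proof:** By (1), $S$ is a $b$-test exactly when $|S\setminus t_i|\ge r_i$ for every slot with $|t_i\setminus u|\le b$, where

$$r_i=\min\{|u\setminus t_i|,\,1\}\quad\text{or}\quad r_i=\min\{|u\setminus t_i|,\ b+1-|t_i\setminus u|\}\tag{3}$$

in the deletions-only and the general model, respectively. Take a set attaining $a_b(u)$, and for each surviving slot include $r_i$ variables of $u\setminus t_i$. The result is a $b$-test. Its size $\rho$ is at most $a_b(u)$ or $(b+1)a_b(u)$, respectively.

Now start from $S=\emptyset$ and repeatedly add the variable that most reduces the deficit $\sum_i\max\{0,r_i-|S\setminus t_i|\}$. The deficit is initially at most $N$. Adding the test of size $\rho$ would remove all of it, so while it is positive some single variable removes at least a $1/\rho$ fraction. After at most $\rho L$ steps it is less than 1, hence 0. □

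For $q\ge1$, let $P_q(u)$ be $G_b(u)$ for the largest $b\in\{0,\dots,n\}$ with $|G_b(u)|\le q$. If there is no such $b$, let $P_q(u)=\emptyset$.

Let $T_q(u)$ consist of $P_q(u)$ together with, for each dead slot $i$, the first $q'$ variables of $u\setminus t_i$ (all of them if there are fewer). Here $q'=1$ in the deletions-only model and $q'=q$ in the general model.

*3.1.3. Refuting a hypothesis that is not proper.* By (I2) and (I3), the drafts are distinct minterms of $h$. Every other minterm of $h$ is a live term. For each of these, choose one live slot holding it, and call the chosen slots *occupied*.

**Algorithm 3** REFUTE($h$)

```
1: for q = 1, 2, 4, ... do
2:    U = the set of drafts
3:    in the general model only: for each draft x, add to U the terms of
      the q occupied slots with the smallest d_i(x) (all, if fewer)
4:    ask MQ(u), MQ(u − v) and MQ(u ∩ u') for all u ∈ U, v ∈ T_q(u),
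      and u' ∈ U other than u
5:    if some answer differs from h, return that instance
```

Since $U$ consists of minterms of $h$, the hypothesis accepts each $u$ and rejects each $u-v$ and $u\cap u'$.

As a small example in the general model, let $\varphi=v_1\vee v_2\vee v_3$ and let the target be $v_1\vee v_4\vee v_3$. The counterexample $\{v_4\}$ becomes a draft. Now $h$ has four minterms and is not proper. REFUTE examines the terms near the draft and finds that $\{v_2\}$ is negative. Slot 2 dies, and the next hypothesis is correct.

### 3.2. Correctness and query complexity

Fix a revision of cost at most $e$ that computes the target. Let $s_i^*$ be its term in slot $i$, if there is one, and let $e_i$ be the cost of that slot. Thus $\sum_ie_i\le e$.

**Lemma 2.** *However the counterexamples are supplied,* REVISE *maintains (I1)–(I4), has at most $e$ drafts and at most $e$ dead slots, and receives $O(e\log N)$ counterexamples. Outside* REFUTE *it makes $O(e^2\log N)$ queries.*

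**Proof:** A negative counterexample contains no draft, so it contains a live term. Line 7 therefore enlarges $D$, and it preserves (I1).

A positive counterexample $y$ contains no draft and no live term. So a draft created in Line 11 satisfies the invariants, and Line 9 strictly shrinks a draft. Replacing a draft by a positive subset preserves the invariants, and by (I4) that subset still contains $S_j$. TIGHTEN adds $v_{p+1}$ to $S$ only when $y_p-v_{p+1}$ is negative, so it too preserves them.

By (I4), every target term $s_i^*\subseteq x_j$ contains $S_j$. Hence

$$W(S_j,x_j)\ge n^{-e_i}.\tag{4}$$

The same reasoning applies to the pair produced by the true outcome of a round, so that outcome has positive weight.

An unedited slot has a positive initial term and is therefore live. Thus $|D|\le e$. By (I2), every draft contains the target term of an edited slot. By (I3) these slots are distinct, so there are at most $e$ drafts.

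Consider two consecutive rounds on the same draft, and let $(S,x)$ be the pair at the start of the first. We claim that the weight at the start of the second is at most $W(S,x)/2$. If the first round has outcome $p<r$, then $w_p\le W(S+v_{p+1},x)\le W(S,x)/2$. If it has outcome $r$, then Line 9 removes some $v\in y_r\setminus S$ before the second round. This $v$ was not listed in Line 2 of TIGHTEN, so the new weight is at most

$$W(S,x-v)=W(S,x)-W(S+v,x)<W(S,x)/2.$$

Now stop the run after any round, and suppose that a draft currently contains $s_i^*$. Its weight has never increased, started below $3m$, and satisfies (4). Put $\lambda=\log(3m)+e_i\log n$. The draft has had at most $\lambda+1$ rounds. The search costs $\log(W/w_p)+2$ of these rounds telescope to at most $\lambda+2(\lambda+1)$.

Different drafts have different edited slots, so their values of $\lambda$ sum to at most $e\log(3N)$. Thus there are $O(e\log N)$ rounds and $O(e\log N)$ queries inside TIGHTEN. Every positive counterexample starts a round and costs at most $e$ queries in Line 8. There are at most $e$ negative counterexamples. □

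It remains to show that REFUTE succeeds soon. We will turn an unsuccessful pass into an obstruction. The difficulty is that a draft may belong in a slot whose initial term is still needed, that term may belong in another slot, and so on.

**Definition.** Let $U$ be a set of minterms of $h$ containing all drafts. A *source map* is an injection $\sigma$ from $U$ to the slots such that $s^*_{\sigma(u)}\subseteq u$ for all $u$. An element $u$ is *settled* if $d_{\sigma(u)}(u)\le e_{\sigma(u)}$.

**Lemma 3.** *Let $\sigma$ be a source map such that $\sigma(u)$ is live and edited for every unsettled $u$. Then $h\equiv\psi\vee z_1\vee\dots\vee z_\ell$ for a revision $\psi$ and $\ell\ge0$ pairs $(z_j,b_j)$ with $b_j\ge1$ and $\mathrm{cost}(\psi)+\sum_jb_j\le e$. Each pair $(z,b)$ is of one of two kinds:*

1. *$z\in U$ is unsettled and $b=e_{\sigma(z)}$;*
2. *$z$ is a draft, and $d_i(z)\le b$ for some occupied slot $i$ with $t_i\notin U$.*

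*The second kind occurs only in the general model.*

**Proof:** From each draft $u_0$ form a *chain* as follows. Put $i_p=\sigma(u_p)$. If $u_p$ is settled, $i_p$ is occupied and $t_{i_p}\in U$, continue with $u_{p+1}=t_{i_p}$. Otherwise stop.

The successor map is injective, because $\sigma$ is injective and different occupied slots hold different terms. Its values are never drafts. So the chains are finite and disjoint, and no slot appears twice among them.

Start with $\psi=\varphi$. Treat each chain $u_0,\dots,u_r$ according to the reason it stopped, writing $B=e_{i_0}+\dots+e_{i_r}$.

*Case I: $u_r$ is settled and $i_r$ is not occupied.* Write $u_p$ in slot $i_p$ for all $p\le r$. This costs at most $B$.

*Case II: $u_r$ is unsettled.* Write $u_p$ in slot $i_p$ for all $p<r$, and create the pair $(u_r,e_{i_r})$. The cost and the budget total at most $B$.

*Case III: $u_r$ is settled, $i_r$ is occupied and $t_{i_r}\notin U$.* Change no slot, and create the pair $(u_0,B)$.

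Case III cannot arise in the deletions-only model. There a settled draft $u_0$ is a subset of $t_{i_0}$, so $t_{i_0}$ is not another minterm and $i_0$ is not occupied. In the general model the triangle inequality gives

$$1\le|u_0\triangle t_{i_r}|\le\sum_{p=0}^r|u_p\triangle t_{i_p}|\le B,$$

so the pair is of the second kind.

Finally, empty every dead slot $i$ that lies on no chain. This costs $1\le e_i$. No $e_i$ has been charged twice, so costs and budgets total at most $e$.

A dead slot on a chain is not occupied, so it is the last slot of that chain. By the hypothesis of the lemma the chain falls under Case I, and the slot is overwritten. Therefore every term of $\psi\vee z_1\vee\dots\vee z_\ell$ is a live term or a minterm of $h$, and this formula implies $h$.

Conversely, every draft has been written in a slot or placed in a pair. An occupied slot is overwritten only as some $i_p$ with $p<r$ in Case I or II. Its term $u_{p+1}$ is then written in the next slot or placed in a pair. So the formula contains every minterm of $h$. □

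Put $q_0=L\kappa+1$ in the deletions-only model and $q_0=(e+1)L(\kappa+1)$ in the general model.

**Lemma 4.** *If $h$ is not proper, a pass of* REFUTE *with $q\ge q_0$ finds a counterexample.*

**Proof:** Suppose that all answers agree with $h$. Each $u\in U$ is positive, so we can choose a slot $\sigma(u)$ with $s^*_{\sigma(u)}\subseteq u$. The pairwise intersections are negative, so $\sigma$ is a source map. The instances $u-v$ are negative, so $T_q(u)\subseteq s^*_{\sigma(u)}$.

Let $i=\sigma(u)$. We show that $u$ is settled in each of three situations.

- *Slot $i$ is unedited.* Then $t_i$ is a live term contained in the minterm $u$. So $u=t_i$ and $d_i(u)=0$.
- *Slot $i$ is dead.* The term $s_i^*$ has fewer than $q'$ variables outside $t_i$: none in the deletions-only model, and at most $e<q$ in the general model. Since it contains $T_q(u)$, it contains all of $u\setminus t_i$. Apply (2).
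- *$a_{e_i}(u)\le\kappa$.* We have $e_i\le\min\{e,n\}$, and Lemma 1 gives $|G_{e_i}(u)|\le q$. So $P_q(u)$ is an $e_i$-test. From $P_q(u)\subseteq s_i^*\subseteq u$ we get $d_i(P_q(u),u)\le e_i$. Hence $u\setminus t_i\subseteq P_q(u)\subseteq s^*_i$. Apply (2).

By the first two items, Lemma 3 applies. It produces at least one pair, since $h$ is not proper, and so it produces an $e$-obstruction.

By the third item, a pair of the first kind has ambiguity greater than $\kappa$. For a pair $(z,b)$ of the second kind, some occupied slot within distance $b$ of $z$ was not among the $q$ nearest. So more than $q$ slots have $d_i(z)\le b$. Such slots survive every choice of $S$, and therefore $a_b(z)>q>\kappa$.

The obstruction has strength greater than $\kappa$, a contradiction. □

**Theorem 5.** *Let $\varphi$ be a monotone DNF, let $e\ge1$, and let $\kappa=\kappa(\varphi,e)$.* REVISE *identifies every target in $\mathcal R_e$ in time polynomial in $N$. It makes $O(e\log N)$ equivalence queries. Its total number of queries is*

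- *$O(e\kappa\log^2N+e^2\log N)$ in the deletions-only model;*
- *$O(e^5(\kappa+1)^2\log^3N)$ in the general model.*

**Proof:** By Lemma 2, it is enough to count the queries inside REFUTE. By Lemma 4, only values $q<2q_0$ are used.

In the deletions-only model $U$ consists of the drafts, so the only new queries have the form $u-v$. The set $P_q(u)$ depends only on $\varphi$, $u$ and $q$. Each dead slot contributes at most one further variable, determined by $u$ and the slot. Over the whole run, a given value $u$ of a draft therefore causes at most $4q_0+e$ queries. Each positive counterexample introduces one new value into the hypothesis. The total is $O((q_0+e)\,e\log N)$.

In the general model, $|U|\le e(q+1)$ and $|T_q(u)|\le(e+1)q$. A call to REFUTE thus makes $O(e^2q_0^2)$ queries, and there are $O(e\log N)$ calls.

Every target has a revision of cost at most $N$, and $\kappa\le m$. So the numbers of rounds and passes are polynomial in $N$, and each takes polynomial time. □

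## 4. Obstructions make revision hard

Fix an $e$-obstruction of strength $\kappa=\kappa(\varphi,e)$, and let $f=\psi\vee x_1\vee\dots\vee x_\ell$. If no obstruction exists, the lower bounds below are trivial.

**Lemma 6.** *For every set $C$ of at most $\kappa-e$ instances, some function in $\mathcal R_e$ agrees with $f$ on $C$.*

**Proof:** Split $C$ into the set $C_0$ rejected by $f$ and the set $C_1$ accepted by $f$. No $y\in C_0$ contains $x_j$. Form $S_j\subseteq x_j$ by choosing one variable of $x_j\setminus y$ for each $y\in C_0$. By the definition of ambiguity, at least $\kappa-|C_0|$ slots have $d_i(S_j,x_j)\le b_j$.

Reserve all slots edited in $\psi$. For each $y\in C_1$ accepted by $\psi$, also reserve one slot whose term in $\psi$ is contained in $y$. For each $j$, the number of unreserved slots with $d_i(S_j,x_j)\le b_j$ is at least

$$\kappa-|C|-\mathrm{cost}(\psi)\ge e-\mathrm{cost}(\psi)\ge\ell.$$

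Choose a different such slot for each $j$. Write in it a term $s_j$ with $S_j\subseteq s_j\subseteq x_j$, at cost at most $b_j$. This turns $\psi$ into a revision of cost at most $e$.

An instance in $C_0$ contains no term of $\psi$ and no $S_j$, so it is rejected. An instance in $C_1$ contains the term of a reserved slot or some $x_j\supseteq s_j$, so it is accepted. □

**Theorem 7.** *In both models, $Q(\varphi,e)\ge\kappa-e+1$. Moreover, suppose a randomized learner finishes within $T$ queries with probability at least $1/2$, for every target in $\mathcal R_e$ and every valid oracle. Then $T\ge(\kappa-e)/(4e\ln N)$.*

**Proof:** Answer membership queries according to $f$. Answer an equivalence query with the first instance on which the hypothesis differs from $f$. Such an instance exists because $f$ is not proper. Each answer involves one instance. By Lemma 6, the first $\kappa-e$ answers are valid for some target in $\mathcal R_e$, and none of them is "Yes." This proves the first claim.

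For the second, assume $\kappa>e$ and put $p=2e\ln N/(\kappa-e)$. Note that $|\mathcal R_e|\le(N+m+1)^e\le N^{2e}$. Start with $F=\mathcal R_e$. While there is an instance on which more than a $p$ fraction of $F$ differs from $f$, discard those functions.

After $\kappa-e$ such steps, fewer than $N^{2e}\exp(-p(\kappa-e))=1$ functions would remain, contrary to Lemma 6. So the process stops earlier, and by the same lemma $F$ is then nonempty.

Draw the target uniformly from $F$, and give the answers described above whenever they are valid. For each setting of the learner's coins, the first $T$ of these answers are all valid with probability at least $1-Tp$. In that event the learner has not finished. Hence $Tp\ge1/2$. □

Theorems 5 and 7 together give the main result.

**Theorem 8.** *For every monotone DNF $\varphi$ and every $e\ge1$, with $Q=Q(\varphi,e)$, the polynomial-time algorithm* REVISE *identifies each target in $\mathcal R_e$ with*

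- *$O(e(Q+e)\log^2N)$ queries in the deletions-only model;*
- *$O(e^5(Q+e)^2\log^3N)$ queries in the general model.*

*In either model, the following are equivalent for a family of monotone DNF formulas.*

1. *It has an efficient revision algorithm, possibly randomized and with unlimited running time.*
2. *On this family, $\kappa(\varphi,e)$ is bounded by a polynomial in $e$ and $\log N$.*
3. REVISE *is efficient on it.*

**Proof:** Substitute $\kappa+1\le Q+e$ in Theorem 5. Theorem 7 shows that the first condition implies the second, and Theorem 5 that the second implies the third. The third implies the first trivially. □

## 5. Which monotone DNFs are hard?

### 5.1. Deletions-only case

For $r\ge2$, let $\theta_r$ be the formula over $V=\{1,\dots,r\}$ with terms $t_i=V-i$. It accepts when at least $r-1$ variables are true.

A *minor* of $\varphi$ is obtained by keeping some of its terms and intersecting them with a smaller universe that meets each of them. We identify formulas that differ only in the names of their variables.

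The *co-matching number* $\mathrm{co}(\varphi)$ is the largest size of a set $S$ such that every $v\in S$ has a term $t$ with $S\setminus t=\{v\}$. Thus $\mathrm{co}(\varphi)\ge r$ exactly when $\theta_r$ is a minor of $\varphi$.

**Lemma 9.** *In the deletions-only model, $\kappa(\varphi,e)\le\mathrm{co}(\varphi)+e-1$.*

**Proof:** Consider an $e$-obstruction. Suppose that every $x_j$ is contained in the initial terms of at least $e$ slots. At least $e-\mathrm{cost}(\psi)\ge\ell$ of these slots are unedited in $\psi$. So we can write the $x_j$ in distinct such slots, each replacing a term that it absorbs. This makes $\psi\vee x_1\vee\dots\vee x_\ell$ proper, a contradiction.

Hence some $x_j$ is contained in the terms of at most $e-1$ slots. Let $S\subseteq x_j$ be a minimal set meeting every nonempty $x_j\setminus t_i$. By minimality, each $v\in S$ has a term $t$ with $S\setminus t=\{v\}$, so $|S|\le\mathrm{co}(\varphi)$. Only slots with $x_j\subseteq t_i$ have finite $d_i(S,x_j)$. □

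**Lemma 10.** *In both models, $\kappa(\theta_r,6)=r$ for $r\ge4$.*

**Proof:** Write $V_{ab}=V\setminus\{a,b\}$. Let $\psi$ have $V_{12},V_{23},V_{34},V_{41}$ in slots $1,2,3,4$, at total cost 4. Take the single pair $(V_{13},2)$.

The function $\psi\vee V_{13}$ has these five sets and $t_5,\dots,t_r$ as minterms. That makes $r+1$ minterms, so it is not proper. For $S\subseteq V_{13}$, every slot $i\notin S$ has $d_i(S,V_{13})\le2$. So the ambiguity is $r$. □

**Theorem 11.** *In the deletions-only model,* REVISE *makes $O(e(\mathrm{co}(\varphi)+e)\log^2N)$ queries on every monotone DNF $\varphi$. A minor-closed family of monotone DNF formulas is efficiently revisable in this model if and only if it omits some $\theta_r$.*

**Proof:** The bound follows from Theorem 5 and Lemma 9. If a minor-closed family omits $\theta_r$, all its members have $\mathrm{co}(\varphi)<r$, and the bound is $O(e^2\log^2N)$. If it contains every $\theta_r$, then Theorem 7 and Lemma 10 give $Q(\theta_r,6)\ge r-5$, while $N=r^2$. □

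Directly from the definition, $\mathrm{co}(\varphi)\le k+2$ under any one of these conditions:

- there are at most $k$ terms;
- each term has at most $k$ variables;
- each variable occurs at most $k$ times;
- any two terms share at most $k$ variables.

For individual formulas, the finer parameter $\kappa$ is needed. The second vault policy is $\theta_r$ with $r$ private variables added to each term, so its co-matching number is at least $r$.

Let $b\le e<r$. Every slot with $|t_i\setminus x|\le b$ has a private variable in $x$. If there are two such slots, one private variable from each forms a set $S$ that no slot survives. Hence $a_b(x)\le2$ for every $x$, and $\kappa\le2$. For $e\ge r$ we have $\kappa\le m\le e$. So these formulas are efficiently revisable.

### 5.2. General case

With additions, the revision $\psi$ and the multiple pairs can be eliminated from the definition of $\kappa$, under a mild assumption on $\varphi$. Let

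$$\alpha(\varphi,e)=\max\{a_e(x):\varphi(x)=0\}.$$

Let $\Delta_e(\varphi)$ be the largest number of slots whose terms lie in one Hamming ball of radius $e$.

**Theorem 12.** *In the general model,*
$$\kappa(\varphi,e)\le\alpha(\varphi,e)\le(2e+1)\,\mathrm{co}(\varphi)+\Delta_e(\varphi).$$
*If $\varphi$ is irredundant and some variable of the universe does not occur in it, then also $\kappa(\varphi,e)\ge\alpha(\varphi,e-1)$.*

**Proof:** In an $e$-obstruction, $\psi$ rejects some $x_j$, since otherwise adding the $x_j$ would not change the function. All initial terms inside this $x_j$ belong to edited slots. Remove from $x_j$ one variable of each such term. We obtain $x$ with $\varphi(x)=0$ and $|x_j\setminus x|\le\mathrm{cost}(\psi)$. For $S\subseteq x$, equation (1) gives $d_i(S,x)\le d_i(S,x_j)+\mathrm{cost}(\psi)$. Hence $a_{b_j}(x_j)\le a_e(x)$, which proves the first inequality.

For the second, let $S$ be a minimal $e$-test for an instance $x$. Every slot with $d_i(S,x)\le e$ has $d_i(x)\le e$, so at most $\Delta_e(\varphi)$ slots survive. By (3) and minimality, each $v\in S$ has a term $t_v$ with $v\in S\setminus t_v$ and $|S\setminus t_v|\le e+1$.

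Join each $v$ to the other members of $S\setminus t_v$. The resulting graph has average degree at most $2e$. By Turán's theorem it has an independent set $S'$ of size at least $|S|/(2e+1)$. Every $v\in S'$ has $S'\setminus t_v=\{v\}$, so $|S'|\le\mathrm{co}(\varphi)$.

For the last claim, let $\varphi(x)=0$ and let $y$ be the unused variable. Then $\varphi\vee(x+y)$ has $m+1$ minterms, so $\varphi$ and the pair $(x+y,e)$ form an $e$-obstruction. For $S\subseteq x+y$ we have $d_i(S,x+y)\le d_i(S\cap x,x)+1$. Hence $a_e(x+y)\ge a_{e-1}(x)$. □

For example, let the terms be the lines of a projective plane of order $p$. Then $\mathrm{co}(\varphi)\le3$, and $\Delta_e=1$ for $e<p$. For $e\ge p$ we have $\kappa\le m\le3e^2$. So these formulas, which have as many terms as variables, are efficiently revisable with additions.

Short terms, on the other hand, now cause hardness.

**Corollary 13.** *Let $\varphi$ be any irredundant monotone $k$-DNF with $m$ terms, over a universe with an unused variable. In the general model, $Q(\varphi,k+1)\ge m-k$.*

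**Proof:** We have $a_k(\emptyset)=m$. Apply Theorems 12 and 7. □

## 6. Revising unate DNF

A unate initial formula can be made monotone by renaming literals, and in the deletions-only model nothing more is needed.

With additions, we follow the convention of Goldsmith, Sloan, and Turán (2002). Targets and hypotheses are unate, and the variables of $\varphi$ keep their orientation. The *outside* variables, those not occurring in $\varphi$, may be added with either sign. Let $\kappa$ be the obstruction number of the renamed formula in the general model.

**Theorem 14.** *Under this convention, revising a unate DNF at distance at most $e$ requires at least $\kappa-e+1$ queries in the worst case. It can be done in polynomial time with $O(e^6(\kappa+1)^2\log^3N)$ queries.*

**Proof:** A term satisfied by two instances is satisfied by their intersection, even if it has negated literals. So a monotone function with more than $m$ minterms has no $m$-term DNF of any kind. The deterministic adversary of Theorem 7 therefore still works.

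For the upper bound, keep a set of outside variables whose orientation is known, initially empty, and rename them to be positive. Let $g$ be the target with all other outside variables fixed to 0. Then $g$ is monotone. It lies in $\mathcal R_e$, since fixing these variables only removes added literals or empties edited slots.

Run REVISE on $g$, passing it only counterexamples in which the unknown outside variables are 0. Its hypotheses then never mention those variables. Given a counterexample $y$ from the true oracle, set its unknown outside variables to 0, obtaining $y'$, and ask $\mathrm{MQ}(y')$.

If $y$ and $y'$ have the same label, pass $y'$ on. Otherwise, binary search between them finds two adjacent instances with different labels. This reveals a new outside variable of the target and its orientation, and we restart. There are at most $e$ restarts, and Theorem 5 bounds each run. □

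## 7. The square is necessary in polynomial time

In this section we work with monotone formulas in the general model.

Let $G$ be a graph on $\{1,\dots,\nu\}$, $\nu\ge2$, with chromatic number $\chi$. Take disjoint blocks $A_1,\dots,A_\nu,B_1,\dots,B_\nu$ of seven variables each, and let $X$ be their union. Take further variables $z_1,\dots,z_\nu,w,y$. Define the *kernels*

$$K_0=X,\qquad K_j=(X\setminus B_j)+w\quad(1\le j\le\nu).$$

The formula $\varphi_G$ has two sorts of terms:

- $K_j+z_i$ for $0\le j\le\nu$ and $1\le i\le\nu$, where the terms with a common kernel form a *cluster*;
- $A_i\cup A_{i'}\cup\{z_i,z_{i'}\}$ for each edge $\{i,i'\}$ of $G$.

This formula is irredundant and has $n=O(\nu)$ and $m=O(\nu^2)$. Two distinct terms are at distance at least 7 unless they belong to the same cluster.

**Lemma 15.** $Q(\varphi_G,3)=O(\nu\chi\log^2\nu)$.

**Proof:** The learner may use an optimal coloring of $G$. It runs REVISE with a replacement for REFUTE. By Lemma 2, it suffices to refute each hypothesis $h$ that is not proper with $O(\nu(\chi+\log\nu))$ queries.

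Let $U$ consist of the drafts and the terms of all occupied slots within distance 3 of a draft. We will determine the labels of all $u$ and $u-v$ with $v\in u\in U$.

Suppose these labels all agree with $h$. Then every $u\in U$ is a minterm of the target, and so is one of its terms. This gives a source map under which every element is settled. Neither kind of pair in Lemma 3 can occur, so $h$ is proper, a contradiction. One of the labels therefore gives a counterexample.

There are at most three drafts. Besides them, $U$ contains at most three edge terms and members of at most three clusters. Handle the drafts and edge terms directly, with $O(\nu)$ queries.

For each of these clusters, with kernel $K$, query its members, $K$ itself, and every $K-v$ with $v\in K$. If some $K-v$ is positive, it is a counterexample, because it lies strictly inside a minterm of $h$. Assume that all are negative. For each $v\in K$ it remains to label the $\nu$ instances $(K-v)+z_i$.

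For an independent set $I$, let $x_I=(K-v)\cup\{z_i:i\in I\}$. This instance contains no term of $\varphi_G$. If it is positive, it contains an edited target term, and that term uses some $z_i$ with $i\in I$. There are at most three edited terms, each with at most five $z$-variables. So among any disjoint independent sets $I$, at most 15 have $x_I$ positive.

Query $x_I$ for each color class $I$. A negative answer labels $(K-v)+z_i$ for all $i\in I$. After a positive answer with $|I|>1$, split $I$ in half and continue with both halves. Each level after the first takes at most 30 queries. This makes $\chi+O(\log\nu)$ queries for each of the $O(\nu)$ choices of $v$. □

**Lemma 16.** *Suppose a deterministic polynomial-time learner identifies every target within distance 3 of $\varphi_G$ with at most $T$ queries. Then $G$ can be colored with at most $T/\nu$ colors in polynomial time.*

**Proof:** The function $f=\varphi_G\vee(X+y)$ has $m+1$ minterms and is not proper. For $1\le i,j\le\nu$, put $g_{ij}=(X\setminus B_j)+z_i$.

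Let $\psi_{ij}$ be the revision that changes $X+z_i$ to $X+y$ and deletes $w$ from $K_j+z_i$. It has cost 3. Since $g_{ij}$ absorbs both old terms, $\psi_{ij}\equiv f\vee g_{ij}$. Say that $x$ *eliminates* $(i,j)$ if $f(x)=0$ and $g_{ij}\subseteq x$. These are exactly the instances on which $\psi_{ij}$ and $f$ differ.

Run the learner, answering according to $f$. A counterexample is easy to find, since two inequivalent monotone DNFs differ on a term of one of them. As long as some pair $(i,j)$ has not been eliminated, this is a valid unfinished run with target $\psi_{ij}$. So within $T$ queries, and in polynomial time, every pair is eliminated.

Suppose $x$ eliminates $(i,j)$. It contains all the blocks $A_1,\dots,A_\nu$ but no edge term, so $\{i':z_{i'}\in x\}$ is independent. It contains $z_i$ and $X\setminus B_j$ but not $X+z_i$, so it misses a variable of $B_j$. Hence it eliminates no pair with a different second index.

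For some $j$, therefore, at most $T/\nu$ instances eliminate all of $(1,j),\dots,(\nu,j)$. Their independent sets cover $G$. □

**Theorem 17.** *Let $\varepsilon>0$ and $c$ be constants. Unless* P = NP, *no deterministic polynomial-time algorithm revises every monotone DNF $\varphi$ in the general model with $O(Q(\varphi,3)^{2-\varepsilon}\log^cN)$ queries, even when the target is promised to be within distance 3.*

**Proof:** We may assume $\varepsilon<1$. By Lemma 15, such an algorithm makes at most $T=\nu^{2-\varepsilon}\chi^2(\log\nu)^{O(1)}$ queries on $\varphi_G$. Take the better of the coloring from Lemma 16 and the trivial coloring. Its number of colors is at most

$$\min\{\nu,\,T/\nu\}\le\sqrt T=\chi\,\nu^{1-\varepsilon/2}(\log\nu)^{O(1)}.$$

Zuckerman (2007) proved that for every $\delta>0$ it is NP-hard to approximate the chromatic number of a $\nu$-vertex graph within a factor $\nu^{1-\delta}$. Take $\delta=\varepsilon/3$. □

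## 8. Further results and open problems

The final answer of REVISE can be converted into a cheapest revision for the target without further queries. Solve the assignment problem in which putting a minterm $u$ in slot $i$ costs $d_i(u)$. An unassigned slot costs 0 if its initial term is positive and 1 otherwise.

The proofs of Theorems 5 and 7 use only one property of the allowed hypotheses: they include $\mathcal R_e$. Both query bounds therefore hold for any hypothesis class $\mathcal H\supseteq\mathcal R_e$, with "proper" read as "in $\mathcal H$" in the algorithm and in the definition of an obstruction. The running time remains polynomial if one can decide in polynomial time whether a monotone DNF lies in $\mathcal H$, and if so represent it there. By the previous paragraph, this covers the case in which every hypothesis must stay within a prescribed distance $e'\ge e$ of the initial theory.

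Several questions remain. We have not tried to optimize the powers of $e$ and $\log N$. In particular, we do not know whether a polynomial-time deletions-only algorithm can come within a factor polylogarithmic in $N$ of $Q(\varphi,e)$ for all $e$. We have no analogue of the forbidden minor theorem for the general model. Finally, Theorem 14 does not cover unate formulas whose own literals may change orientation.
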